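\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{Momentum Restores the Sum Rule in\\ Decentralized Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the limit of a decentralized subgradient-based method is determined by the objective or by the way the objective is split among the agents. Without Clarke regularity the splitting matters: decentralized subgradient descent, with or without gradient tracking, can converge to a noncritical point of a convex objective from an open set of initial points, however small the step-sizes. We show that gossiped momentum repairs this defect with no smoothing. For every coercive definable problem on $\R^n$, with random initialization, step-sizes $c/(k+K)$ and momentum parameter $\tau\le 1/(4nc)$, all cluster points are Clarke critical with probability $1-O(c^2/\sqrt K)$. This holds under both random reshuffling and with-replacement sampling, and rests on a Liouville inequality for the gossip recursion. The order $1/k$ is sharp, $\tau c$ cannot be large, and the failure probability can be positive. For general step-sizes and generalized momentum, including sign momentum, we prove that the limiting differential inclusion has exactly one solution from almost every initial state, and that this solution does not depend on the splitting.
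\end{abstract}

\section{Introduction}

We study the decentralized optimization problem
\begin{equation}\tag{DOP}\label{DOP}
\min_{x\in\R^n}\ f(x):=\frac1d\sum_{i=1}^d f_i(x),\qquad f_i(x):=\frac1{|\ca S_i|}\sum_{l\in\ca S_i}F_{i,l}(x),
\end{equation}
on a connected network of $d$ agents. Agent $i$ holds the finite sample set $\ca S_i$. The losses $F_{i,l}$ are locally Lipschitz and definable, but need not be Clarke regular. At iteration $k$, agent $i$ draws a mini-batch $\ca B_{i,k}$ and evaluates $g_i^k:=|\ca B_{i,k}|^{-1}\sum_{l\in\ca B_{i,k}}g_{i,l}$, where $g_{i,l}$ is a generalized gradient of $F_{i,l}$, such as the output of automatic differentiation.

Let $W$ be the mixing matrix, and write $X=[x_1,\dots,x_d]$ and $G_k(X)=[g_1^k(x_1),\dots,g_d^k(x_d)]$. Zhang, Xiao and Liu \cite{ZXL} analyze the following three methods:
\begin{gather}
X_{k+1}=X_kW-\eta_kG_k(X_k);\tag{DSGD}\label{DSGD}\\
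X_{k+1}=X_kW-\eta_kV_k,\qquad V_{k+1}=\big(V_k+G_{k+1}(X_{k+1})-G_k(X_k)\big)W;\tag{DSGD-T}\label{GT}\\
\begin{aligned}
X_{k+1}&\in X_kW-\eta_k[\partial\phi(y_{1,k}),\dots,\partial\phi(y_{d,k})],\\
Y_{k+1}&=(1-\tau\eta_k)Y_kW+\tau\eta_kG_k(X_{k+1}).
\end{aligned}\tag{DGSGD-M}\label{M}
\end{gather}
All agents start from the same $x_0$ and $y_0$, and $V_0=G_0(X_0)$. The last scheme is called DSGD-M when $\phi=\frac12\|\cdot\|^2$ and DSignSGD when $\phi=\|\cdot\|_1$.

\subsection{Existing works on decentralized nonsmooth optimization}

For weakly convex or Clarke regular local functions, decentralized subgradient methods approach the Clarke critical points of $f$ \cite{CGS,SMPK}. There the sum rule $\partial f=\frac1d\sum_i\partial f_i$ is available. For general Lipschitz functions, the methods of \cite{LXDL,SS,CCGL,WXB} find Goldstein stationary points with explicit complexity bounds. They rely on randomized smoothing, which makes gradients taken at different agents' points comparable.

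The unperturbed methods above are treated in \cite{ZXL}, and versions with compression in \cite{ZXL2}. Their cluster points are shown to be zeros of a conservative field $D_f\supseteq\frac1d\sum_i\partial f_i$. This field depends on the splitting, and its zeros can be anywhere: adding a large multiple of $\|x-x^*\|$ to $f_1$ and subtracting it from $f_2$ turns $x^*$ into one. Zeros of $D_f$ that are not Clarke critical are called \emph{spurious}.

\subsection{Existing works on spurious critical points and nonsmooth flows}

For a single agent with independent samples, random initialization and generic step-sizes exclude spurious limits. This is known for SGD \cite{BP20,BHS22,BLP} and for momentum methods \cite{Le,XHT}. The iterates avoid the null set of kinks, so the expected direction is exactly $\nabla f(x_k)$.

Theorems 4.5 and 4.8 of \cite{ZXL} assert the same conclusion for \eqref{DSGD} and \eqref{M}, by the same reasoning. On a network, however, the expected direction is $\frac1d\sum_i\nabla f_i(x_{i,k})$. If the agents lie on different sides of a kink, this vector can be far from $\partial f$ although every gradient in it exists. Section \ref{sec:neg} shows that both assertions are false. The results of \cite{ZXL} on zeros of $D_f$ are not affected by our examples.

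Our tools come from the theory of nonsmooth flows. Vector fields of bounded variation and bounded divergence have a unique flow among flows that do not concentrate volume \cite{Bou,Amb}. This does not imply that almost every trajectory is unique \cite{BCD}, and it does not cover conservative fields. We borrow Aizenman's idea that volume-preserving flows miss small sets \cite{Aiz}, which was used for almost-everywhere uniqueness in \cite{RS}. We also borrow Lipschitz approximation outside a small set, familiar from \cite{CD}, and the factorization of the symplectic Euler step into shears \cite{HLW}.

\subsection{Contributions}

Our question is: \emph{which of these methods minimize $f$ itself, however it is split?} Table \ref{tab} summarizes the answer.

We prove that DSGD-M with step-sizes $\eta_k\le c/(k+K)$ and $\tau c\le1/(4n)$ has only Clarke critical cluster points with probability $1-O(c^2/\sqrt K)$ (Theorem \ref{thm:main}). To our knowledge, this is the first valid guarantee of Clarke criticality for an unperturbed gossip method on general definable problems. No gradient noise is needed. Momentum keeps the agents within $O(\eta_k^2)$ of each other, while the law of their average concentrates only slowly, so they rarely straddle a kink. The difficulty is that gossip collapses volume in the full state space and that the average obeys no closed recursion. Proposition \ref{prop:liou} resolves this.

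For general $\phi$ and slower step-sizes, we show that the small-step limit of \eqref{M} is, from almost every initial state, one curve determined by $f$, $\phi$ and $\tau$ (Theorem \ref{thm:flow}). In particular, DSGD-M and DSignSGD minimize a convex $f$ with high probability under every definable splitting.

Finally, we show that \eqref{DSGD} and \eqref{GT} have neither property, and that the main restrictions in Theorem \ref{thm:main} are necessary.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Method & Step-sizes & Objective & Clarke criticality & Result\\ \hline
DSGD & regular & a quadratic & fails on a fixed open set & Prop.~\ref{prop:dsgd}\\
DSGD-T & regular & a convex $f$ & fails on a fixed open set & Prop.~\ref{prop:gt}\\
DGSGD-M & admissible & every convex $f$ & probability $\to1$ & Thm.~\ref{thm:flow}\\
DSGD-M & regular, $\tau c_\infty\le\frac1{4n}$ & every $f$ & probability $1-O(\sqrt{\eta_0})$ & Thm.~\ref{thm:main}\\
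DSGD-M & regular, $\tau c_\infty\ge25$ & a nonconvex $f$ & fails on a fixed open set & Thm.~\ref{thm:slow}\\ \hline
\end{tabular}
\caption{Behavior for small step-sizes, with $c_\infty=\lim k\eta_k$. Admissible and regular step-sizes are defined in Sections \ref{sec:ass} and \ref{sec:neg}. Both classes contain $c(k+K)^{-a}$ for $0<a\le1$ and $K\ge1$.}\label{tab}
\end{table}

\subsection{Organization}

Section \ref{sec:pre} collects the background. Section \ref{sec:pos} proves the convergence theorems, and Section \ref{sec:neg} constructs the counterexamples. Two lemmas on definable maps are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and mixing matrix}

We write $s_+=\max\{s,0\}$, $t_k=\sum_{j<k}\eta_j$, and $|E|$ for the Lebesgue measure of $E$. Let $J=\frac1d\mathbf 1\mathbf 1^\top$. For a matrix $Z=[z_1,\dots,z_d]$, let $\bar z$ be the mean of its columns, $Z_\perp=Z(I-J)$, and $\|Z\|^2=\frac1d\sum_i\|z_i\|^2$.

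A \emph{mixing matrix} is symmetric, doubly stochastic and supported on the network, with $\|W-J\|_2<1$. We fix $\lambda\in(0,1)$ with $\|W-J\|_2\le\lambda$. The constants $C$ and $\gamma$ are positive and may change from line to line. They never depend on $k$ or on the step-sizes.

\subsection{Conservative fields and definable maps}

``Definable'' refers to a fixed o-minimal structure on the real field \cite{vdD}; semialgebraic objects are definable. The Clarke subdifferential is denoted by $\partial$, and $x$ is \emph{Clarke critical} if $0\in\partial f(x)$.

A locally bounded set-valued map $D$ with closed graph and nonempty values is a \emph{conservative field} for a locally Lipschitz function $F$ if, along every absolutely continuous curve and for almost every $t$, we have $\frac{\mathrm d}{\mathrm dt}F(x(t))=\langle v,\dot x(t)\rangle$ for all $v\in D(x(t))$.

\begin{prop}[\cite{BP21}]\label{prop:BP}
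Let $F$ be definable and locally Lipschitz, with a definable conservative field $D$. Then $\partial F$ and $\conv D$ are definable conservative fields for $F$, and $\partial F\subseteq\conv D$. The set $\{F(x):0\in D(x)\}$ is finite. Outside a closed definable set of dimension less than $n$, $F$ is $C^2$ and $D=\{\nabla F\}$. Averages of conservative fields are conservative for the averaged function.
\end{prop}

\begin{lem}\label{lem:lusin}
Let $g:\R^n\to\R^n$ be Borel, compactly supported, bounded by $\ell$, and almost everywhere equal to a definable map. There is $C$ such that for every $L>0$ some $L$-Lipschitz map $g^{(L)}$, bounded by $\ell$, satisfies $|\{g\ne g^{(L)}\}|\le C/L$.
\end{lem}

\begin{lem}\label{lem:tang}
Let $\Sigma\subset\R^n$ be closed and definable with $\dim\Sigma<n$. Let $g:\R^n\setminus\Sigma\to\R^n$ be definable, $C^1$, and bounded on bounded sets. There is a closed definable $\Sigma'\subseteq\Sigma$ with $\dim\Sigma'\le n-2$ such that, near each point of $\Sigma\setminus\Sigma'$, there are $C^2$ coordinates $(s,\xi)\in\R\times\R^{n-1}$ in which $\Sigma=\{s=0\}$ and $\partial g/\partial\xi$ is bounded on $\{s\neq0\}$.
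\end{lem}

\subsection{Differential inclusion and approximate orbits}

Let $f$ be coercive and definable, with a convex-valued definable conservative field $D$. Let $\phi:\R^n\to\R$ be convex and definable, with $\phi(y)>\phi(0)=0$ for $y\neq0$. For $z=(x,y)$ consider
\begin{equation}\label{DI}
\dot z\in\Gamma_D(z):=\big(-\partial\phi(y)\big)\times\tau\big(D(x)-y\big).
\end{equation}
As in \cite{XHT,ZXL}, put $\psi(z)=f(x)+\phi(y)/\tau$. Along a solution, the chain rule gives $\frac{\mathrm d}{\mathrm dt}\psi=\langle\dot x,y\rangle\le-\phi(y)$. Since $\psi$ is coercive, solutions exist for all $t\geq0$ and are bounded. Moreover, $\psi(z(t))<\psi(z(0))$ for $t>0$ unless $z(0)$ lies in $\ca A_D:=\{(x,0):0\in D(x)\}$.

Let $\Gamma_D^\eps(z)$ be the set of vectors within distance $\eps$ of $\Gamma_D(z')$ for some $z'$ with $\|z'-z\|\le\eps$.

\begin{defin}
Let $\sum_k\eta_k=\infty$. A sequence $z_{k+1}=z_k+\eta_k(u_k+w_k)$ is an \emph{$\eps$-orbit} of $\Gamma_D$ if, for all $k$,
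\[
\eta_k\le\eps,\qquad u_k\in\Gamma_D^\eps(z_k),\qquad \max_{l\ge k,\ t_l-t_k\le1}\Big\|\sum_{j=k}^l\eta_jw_j\Big\|\le\eps .
\]
It is an \emph{asymptotic orbit} if, for each $\eps>0$, these conditions hold for all large $k$.
\end{defin}

We identify an orbit with its piecewise affine interpolation at the times $t_k$. A finite $\eps$-orbit can be continued indefinitely with $w_k=0$. The next lemma is standard; part (2) is a version of the stability theorem in \cite{XHT}.

\begin{lem}\label{lem:orbit}
\begin{enumerate}
\item[(1)] If $\eps_m\to0$, every sequence of $\eps_m$-orbits with bounded initial points has a subsequence converging locally uniformly to a solution of \eqref{DI}.
\item[(2)] For $r<r'$ there is $\eps>0$ such that every $\eps$-orbit starting in $\{\psi\le r\}$ stays in $\{\psi<r'\}$.
\item[(3)] Along a solution or a bounded asymptotic orbit, $\psi$ converges and all cluster points lie in $\ca A_D$.
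\end{enumerate}
\end{lem}

\begin{proof}
On a bounded time interval, and until they leave a fixed ball, the orbits are within $O(\eps_m)$ of uniformly Lipschitz curves. Their limits solve \eqref{DI} by the convergence theorem for convex-valued upper semicontinuous maps \cite[Section 1.4]{AC}. If the ball is large, these limits never reach its boundary, because $\psi$ does not increase. This proves (1).

For (2), choose $r''\in(r,r')$ outside the finite set $\psi(\ca A_D)$. A solution starting in $\{\psi\le r''\}$ stays there and has $\psi(z(1))<r''$. By (1), for small $\eps$, an $\eps$-orbit starting in that set stays in $\{\psi<r'\}$ up to the first $t_k\ge1$, and $\psi(z_k)\le r''$. Now iterate.

Solutions and interpolated asymptotic orbits are perturbed solutions in the sense of \cite{BHS05}. Since $\psi(\ca A_D)$ is finite, (3) follows from Theorem 3.6 and Proposition 3.27 there.
\end{proof}

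\section{Clarke Criticality of Decentralized Momentum Methods}\label{sec:pos}

\subsection{Basic assumptions and main results}\label{sec:ass}

\begin{assumpt}\label{ass}
\begin{enumerate}
\item[(1)] Each $F_{i,l}$ is definable and locally Lipschitz, and $g_{i,l}$ is a Borel selection of a definable conservative field $D_{i,l}$ for it. The function $f$ is coercive.
\item[(2)] $\phi$ is convex and definable, and $\phi(y)>\phi(0)=0$ for $y\ne0$. The method uses a Borel selection of $\partial\phi$.
\item[(3)] The batches are independent of $z_0=(x_0,y_0)$ and follow one of two rules.

\emph{Reshuffling:} in each epoch of $N$ iterations, the batches of agent $i$ partition $\ca S_i$ into equal parts, in any order.

\emph{With-replacement sampling:} the batches consist of uniformly drawn indices and are independent across iterations. In this case we set $N=1$.
\end{enumerate}
\end{assumpt}

Put $D_f=\conv\big(\frac1d\sum_i|\ca S_i|^{-1}\sum_lD_{i,l}\big)$. We call the step-sizes \emph{admissible} if
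\begin{equation}\label{eq:adm}
0<\eta_k\le\eta_j\le(k-j+1)\eta_k\quad(j\le k),\qquad \eta_k\log k\to0 .
\end{equation}
Then $\sum_k\eta_k=\infty$. We measure their size by $\eta_*:=\sup_k\eta_k\log(k+3)\geq\eta_0$.

\begin{theo}\label{thm:main}
Suppose Assumption \ref{ass} holds, $\phi=\frac12\|\cdot\|^2$, and $z_0$ has a bounded, compactly supported density. There is $C$ with the following property. For all admissible step-sizes satisfying
\[
\eta_k\le\frac{c}{k+K},\qquad K\ge1,\qquad 0<\tau c\le\frac1{4n},
\]
with probability at least $1-Cc^2/\sqrt K$ the iterates of \eqref{M} are bounded and reach consensus, $f(x_{i,k})$ converges, and every cluster point of $\{x_{i,k}\}_k$ is Clarke critical for $f$.
\end{theo}

A \emph{minimizing component} is a connected component of a sublevel set $\{f\le r\}$ on which $f\equiv r$. A strict local minimizer is an example.

\begin{theo}\label{thm:flow}
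Suppose Assumption \ref{ass} holds. There is a null set $\ca N\subset\R^{2n}$, depending only on $D_f$, $\phi$ and $\tau$, such that the following hold for each $z_0\notin\ca N$.
\begin{enumerate}
\item[(1)] The inclusion \eqref{DI} with $D=D_f$ has exactly one solution $z(\cdot)=(x(\cdot),y(\cdot))$ from $z_0$. It is also the unique solution for $D=\partial f$.
\item[(2)] For $T,\delta>0$ there are $C,\gamma$ such that, for all admissible step-sizes, the iterates $z_{i,k}=(x_{i,k},y_{i,k})$ of \eqref{M} satisfy
\[
\mathbb P\Big(\max_i\max_{t_k\le T}\|z_{i,k}-z(t_k)\|\le\delta\Big)\ge1-Ce^{-\gamma/\eta_*}.
\]
\item[(3)] If $x(\cdot)$ has a cluster point in a minimizing component $\ca M$, there are $C,\gamma$ such that $\max_i\dist(x_{i,k},\ca M)\to0$ with probability at least $1-Ce^{-\gamma/\eta_*}$. Such an $\ca M$ exists whenever all Clarke critical points of $f$ are local minimizers.
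\end{enumerate}
\end{theo}

In all these bounds we may assume that $\eta_*$ is below any fixed threshold, since otherwise they become trivial after enlarging $C$. For Theorem \ref{thm:main}, this uses $\log(k+3)\le2\sqrt{k+1}$, which gives
\begin{equation}\label{eq:etastar}
\eta_*^2\le4c^2/K\le4c^2/\sqrt K .
\end{equation}

\subsection{Stability of the averaged iterates}

This subsection follows the approach of \cite{ZXL}, with constants that are uniform in the step-sizes. Let $z_0$ range over a compact set on which $\psi\le r$. Choose $R$ with $\|x\|\le R-1$ on $\{\psi\le r+1\}$. The \emph{truncated run} is \eqref{M} with every $g_{i,l}$ set to zero outside the ball $\|x\|\le R$. Let $\ell$ bound these truncated maps and $\|y_0\|$.

When $\tau\eta_0\le1$, the truncated run has $\|y_{i,k}\|\le\ell$. Hence $Z_{k+1}=Z_kW+O(\eta_k)$, and \eqref{eq:adm} yields
\begin{equation}\label{eq:cons}
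\|Z_{\perp,k}\|\le C\sum_{j<k}\lambda^{k-1-j}\eta_j\le C\eta_k,\qquad \|x_{i,j+1}-\bar x_k\|\le C\eta_k\quad(|j-k|<N).
\end{equation}
Under reshuffling, let $j(i,l,k)$ be the iteration in the epoch of $k$ at which agent $i$ uses sample $l$. Under with-replacement sampling, let $j(i,l,k)=k$. Then $\bar z_{k+1}=\bar z_k+\eta_k(u_k+w_k)$, where
\begin{equation}\label{eq:dec}
\begin{gathered}
h_k:=\frac1d\sum_i\frac1{|\ca S_i|}\sum_{l\in\ca S_i}g_{i,l}\big(x_{i,j(i,l,k)+1}\big),\\
u_k\in\Big(-\frac1d\sum_i\partial\phi(y_{i,k})\Big)\times\{\tau(h_k-\bar y_k)\},\qquad
w_k=\Big(0,\ \frac\tau d\sum_ig_i^k(x_{i,k+1})-\tau h_k\Big).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:stab}
For each $\eps>0$ there are $C,\gamma$ such that, with probability at least $1-Ce^{-\gamma/\eta_*}$, the original and truncated runs coincide, $\psi(\bar z_k)<r+1$ for all $k$, and \eqref{eq:dec} makes $\{\bar z_k\}$ both an $\eps$-orbit and an asymptotic orbit of $\Gamma_{D_f}$.
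\end{lem}

\begin{proof}
Decrease $\eps$ so that Lemma \ref{lem:orbit}(2) applies to $r$ and $r+1$. Under reshuffling, the $w_j$ are bounded and sum to zero over each epoch. Summation by parts gives $\|\sum_{j=k}^l\eta_jw_j\|\le C\eta_k$.

Under with-replacement sampling, the $w_j$ are bounded martingale differences, and $\sum_{j=k}^l\eta_j^2\le2\eta_k$ if $t_l-t_k\le1$. By the maximal Azuma inequality, the noise condition fails at $k$ with probability at most $Ce^{-\gamma/\eta_k}\le C(k+3)^{-\gamma/\eta_*}$. The sum over $k$ is at most $Ce^{-\gamma/\eta_*}$. Since $\eta_k\log k\to0$, the Borel--Cantelli lemma also gives the asymptotic noise condition almost surely.

Suppose $\psi(\bar z_k)\le r+1$. By \eqref{eq:cons}, the points entering $u_k$ are within $C\eta_k$ of $\bar x_k$ or $\bar y_k$, so the truncation is inactive at them. Compactness and closedness of the graphs then give $u_k\in\Gamma_{D_f}^{\eps'}(\bar z_k)$ once $\eta_k$ is below a threshold depending only on $\eps'$. Thus $\{\bar z_k\}$ is an $\eps$-orbit up to the first index with $\psi(\bar z_k)\ge r+1$. By Lemma \ref{lem:orbit}(2) there is no such index, and all claims follow.
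\end{proof}

\subsection{A Liouville inequality for gossiped momentum}

For one agent, a momentum step multiplies phase volume by exactly $(1-\tau\eta_k)^n$. We show that the network average obeys the resulting density bound up to a constant factor, even if the Lipschitz constants of the local fields are much larger than $1/\eta_k$. Put $\Pi_k=\prod_{j<k}(1-\tau\eta_j)^{-n}$.

\begin{prop}\label{prop:liou}
There is $\vartheta\in(0,\frac12]$, depending only on $n,d,\lambda$, with the following property. Let the step-sizes be admissible with $\tau\eta_0\le\vartheta$. Let $\theta_k>0$ satisfy
\[
\theta_j\le(k-j+1)\theta_k\quad(j\le k),\qquad \sum_k\theta_k^2\le\vartheta^2 .
\]
Run DSGD-M with deterministic maps $g_i^k$ that are bounded by $\ell$ and Lipschitz with constant $\theta_k/(\tau\eta_k^2)$. Suppose that $z_0$ has density at most $\rho$ and that $\|y_0\|\le\ell$. Then $\bar x_{k+1}$ and each $x_{i,k+1}$ have density at most $C_n\rho\,\ell^n\,\Pi_k$, where $C_n$ depends only on $n$.
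\end{prop}

\begin{proof}
Set $V_k=\eta_kY_k$ and $\alpha_k=(1-\tau\eta_k)\eta_{k+1}/\eta_k\in[\frac14,1]$. The recursion becomes
\[
X_{k+1}=X_kW-V_k,\qquad V_{k+1}=\alpha_kV_kW+A_k,
\]
where $A_k=\tau\eta_k\eta_{k+1}G_k(X_{k+1})$ is a $\theta_k$-Lipschitz function of $X_{k+1}$. In this proof $C$ depends only on $\lambda$.

\emph{Step 1: the average determines the disagreement.} Take two initial states in $\R^{2n}$ and let $\Delta$ denote differences between the two runs. Put
\[
p_j=\Delta\bar x_{j+1},\qquad q_j=\Delta\bar v_j,\qquad m_j=\|\Delta X_{j+1}\|,\qquad e_j=\|\Delta X_{\perp,j+1}\|,
\]
and let $a_j$ be the column mean of $\Delta A_j$. Then $m_j\le\|p_j\|+e_j$ and
\begin{equation}\label{eq:pq}
q_{j+1}=\alpha_jq_j+a_j,\qquad p_{j+1}=p_j-q_{j+1},\qquad \|a_j\|\le\|\Delta A_j\|\le\theta_jm_j .
\end{equation}
Both runs start in consensus. Solving forward, first for $\Delta V_\perp$ and then for $\Delta X_\perp$, gives
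\begin{equation}\label{eq:fwd}
e_j\le\sum_{s=1}^js\lambda^{s-1}\theta_{j-s}m_{j-s}.
\end{equation}
As in the Lyapunov--Perron method, we solve \eqref{eq:pq} backward. Fix $k$, and let $\omega=\lambda^{-1/2}$ and $M=\max_{j\le k}\omega^{j-k}m_j$. For small $\vartheta$, \eqref{eq:adm} gives
\[
(\alpha_j\cdots\alpha_{l-1})^{-1}\le(l-j+1)(1-\vartheta)^{j-l}\le C\omega^{(l-j)/2}.
\]
Hence, for $j\le k$,
\[
\|q_j\|\le C\omega^{(k-j)/2}\|q_k\|+C\vartheta M\sum_{l=j}^{k-1}\omega^{(l-j)/2}\omega^{k-l}\le C\omega^{k-j}\big(\|q_k\|+\vartheta M\big).
\]
Since $p_j=p_k+q_{j+1}+\dots+q_k$, we also have $\|p_j\|\le\|p_k\|+C\omega^{k-j}(\|q_k\|+\vartheta M)$. Since $\lambda\omega<1$, \eqref{eq:fwd} gives $e_j\le C\vartheta\omega^{k-j}M$. Therefore $M\le C(\|p_k\|+\|q_k\|)+C\vartheta M$, and for small $\vartheta$ the last term can be absorbed. Using $\theta_{k-s}\le(s+1)\theta_k$ in \eqref{eq:fwd}, we conclude that
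\begin{equation}\label{eq:graph}
e_k\le C\theta_k\big(\|p_k\|+\|q_k\|\big).
\end{equation}
The bounds for $j=0$ also show that the Lipschitz map $\Psi_k:z_0\mapsto(\bar x_{k+1},\bar v_k)$ is injective, with a Lipschitz inverse.

\emph{Step 2: the Jacobian.} At almost every $z_0$, all iterates are differentiable in $z_0$. At such a point $\mathrm D\Psi_k$ is invertible, and \eqref{eq:pq} and \eqref{eq:graph} hold for directional derivatives. We may thus write $a_k=Bp_k+B'q_k$ with matrices $B$ and $B'$. If $p_k=0$, then $m_k=e_k$, and so $\|B'\|_2\le C\theta_k^2$.

The linear map $(p_k,q_k)\mapsto(p_k,q_{k+1})$ is block triangular with determinant $\det(\alpha_kI+B')$. The map $(p_k,q_{k+1})\mapsto(p_{k+1},q_{k+1})$ is a shear. As $|\det \mathrm D\Psi_0|=\eta_0^n$, for small $\vartheta$ we get
\[
|\det \mathrm D\Psi_k|\ge\eta_0^n\prod_{j<k}\alpha_j^n(1-4C\theta_j^2)^n\ge\frac{\eta_k^n}{2\Pi_k}.
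\]

\emph{Step 3: the densities.} By injectivity and the area formula, $(\bar x_{k+1},\bar v_k)$ has density at most $2\rho\eta_k^{-n}\Pi_k$. Integrating over $\|\bar v_k\|\le\ell\eta_k$ proves the claim for $\bar x_{k+1}$.

Decrease $\vartheta$ so that $C\sqrt d\,\vartheta\le\frac12$. For fixed $\bar v_k$, \eqref{eq:graph} shows that $x_{i,k+1}-\bar x_{k+1}$ is a $\frac12$-Lipschitz function of $\bar x_{k+1}$. So the values of $\bar x_{k+1}$ for which $x_{i,k+1}$ lies in a Borel set $E$ have measure at most $2^n|E|$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Here $g_{i,l}$ denotes the truncated maps. Set
\[
\theta_k=\tfrac\vartheta2K^{1/6}(k+K)^{-2/3},\qquad L_k=\theta_k/(\tau\eta_k^2).
\]
Since $\sum_k(k+K)^{-4/3}\le4K^{-1/3}$, the hypotheses of Proposition \ref{prop:liou} on $\theta_k$ hold. Also $t_k\le c+c\log(1+k/K)$ and $n\tau c\le\frac14$, so $\Pi_k\le C(1+k/K)^{1/4}$.

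For $L>0$, let $E(L)$ be the union of the sets $\{g_{i,l}\ne g_{i,l}^{(L)}\}$ from Lemma \ref{lem:lusin} and of the null sets on which $D_{i,l}=\{\nabla F_{i,l}\}$ fails. Then $|E(L)|\le C/L$. The \emph{modified run} uses the same $z_0$ and the same batches, but at iteration $k$ it replaces each $g_{i,l}$ by $g_{i,l}^{(L_k)}$. Denote its iterates by $\tilde x_{i,k}$.

Conditionally on the batches, Proposition \ref{prop:liou} applies to the modified run. Therefore
\[
\mathbb P\big(\exists\, i,k:\ \tilde x_{i,k+1}\in E(L_k)\big)\le C\sum_k\frac{\Pi_k}{L_k}
\le Cc^2K^{-5/12}\sum_k(k+K)^{-13/12}\le\frac{Cc^2}{\sqrt K}.
\]
Outside this event, the modified and truncated runs coincide, by induction on $k$.

Next let $L_k'=(k+K)^{1/2}$. Call $k$ \emph{exceptional} if $E(L_k')$ contains $\frac1d\sum_i\tilde x_{i,k+1}$ or some $\tilde x_{i,j+1}$ with $|j-k|<N$. By Proposition \ref{prop:liou} again,
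\[
\mathbb E\sum_{k\text{ exceptional}}\eta_k\le C\sum_k\frac{\eta_k\Pi_{k+N}}{L_k'}\le C\sum_k(k+K)^{-5/4}<\infty .
\]
So the exceptional step-sizes are almost surely summable.

By Lemma \ref{lem:stab}, \eqref{eq:etastar} and $e^{-\gamma/\eta_*}\le C\eta_*^2$, there is an event of probability at least $1-Cc^2/\sqrt K$ on which all three runs coincide, the conclusions of that lemma hold, and the exceptional step-sizes are summable. We work on this event. If $k$ is not exceptional, \eqref{eq:cons} and \eqref{eq:dec} give
\[
\|h_k-\nabla f(\bar x_{k+1})\|\le CL_k'\eta_k,
\]
and the right-hand side tends to zero. If $k$ is exceptional, replace $h_k$ in \eqref{eq:dec} by any element of $\partial f(\bar x_{k+1})$. This changes $w_k$ by a bounded amount at indices with summable step-sizes, so the asymptotic noise condition persists.

Hence $\{\bar z_k\}$ is a bounded asymptotic orbit of $\Gamma_{\partial f}$. By Lemma \ref{lem:orbit}(3), $\bar y_k\to0$, $f(\bar x_k)$ converges, and all cluster points of $\{\bar x_k\}$ are Clarke critical. By \eqref{eq:cons}, the same holds at every agent. \qed

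\subsection{Proof of Theorem \ref{thm:flow}}

\emph{Step 1: uniqueness away from a closed set.} Let $\Sigma_f$ and $\Sigma_\phi$ be the exceptional sets of Proposition \ref{prop:BP} for $(f,D_f)$ and $(\phi,\partial\phi)$. Let $\Sigma_f'$ and $\Sigma_\phi'$ be given by Lemma \ref{lem:tang} for $\nabla f$ and $\nabla\phi$. Put
\[
\Sigma=(\Sigma_f\times\R^n)\cup(\R^n\times\Sigma_\phi),\qquad
\Sigma'=(\Sigma_f'\times\R^n)\cup(\R^n\times\Sigma_\phi')\cup(\Sigma_f\times\Sigma_\phi).
\]
Then $\dim\Sigma'\le2n-2$. Off $\Sigma$, the inclusion is the $C^1$ equation $\dot z=b(z)$, where $b(x,y)=(-\nabla\phi(y),\tau\nabla f(x)-\tau y)$.

Near a point of $\Sigma\setminus\Sigma'$ we have $C^2$ coordinates $(s,\xi)\in\R\times\R^{2n-1}$ in which $\Sigma=\{s=0\}$ and $\partial b/\partial\xi$ is bounded. Either $s$ depends only on $x$ and $y\notin\Sigma_\phi$, or $s$ depends only on $y$ and $x\notin\Sigma_f$. In both cases every solution satisfies $\dot s=\nu(z)$, where, respectively,
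\[
\nu=-\langle\nabla s(x),\nabla\phi(y)\rangle\qquad\text{or}\qquad\nu=\tau\langle\nabla s(y),\nabla f(x)-y\rangle .
\]
The function $\nu$ is $C^1$ \emph{across} $\Sigma$. Let $\ca Q$ be the closed set consisting of $\Sigma'$ and the points of $\Sigma\setminus\Sigma'$ where $\nu=0$.

Near a point of $\Sigma\setminus\ca Q$, the coordinate $s$ is strictly monotone along every solution. With $s$ as the independent variable, $(\xi,t)$ solves an equation whose right-hand side is bounded and Lipschitz in $\xi$, uniformly in $s\ne0$. Gr\"onwall's lemma gives local uniqueness. Consequently the solution $z(t;z_0)$ is unique up to the first time $T(z_0)$ at which it meets $\ca Q$, and before then it meets $\Sigma$ only at isolated times. By compactness of solution sets, $T$ is lower semicontinuous and $z$ is continuous on $\{t<T(z_0)\}$.

\emph{Step 2: a volume bound.} The distributional divergence of $b$ is $-n\tau$, so the local flows of its mollifications have Jacobian $e^{-n\tau t}$. As in Lemma \ref{lem:orbit}(1), their trajectories converge along subsequences to solutions of \eqref{DI}. Hence they converge to $z(t;z_0)$ for $t<T(z_0)$. Fatou's lemma gives
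\begin{equation}\label{eq:vol}
\big|\{z_0:\ t<T(z_0),\ z(t;z_0)\in E\}\big|\le e^{n\tau t}|E|
\end{equation}
for open $E$, and outer regularity extends this to Borel sets.

\emph{Step 3: almost no solution meets $\ca Q$.} Write $\ca Q$ as a countable union of compact sets $Q$, each lying either in a $C^1$ manifold of dimension at most $2n-2$ or in one of the charts above. We claim that for each $Q$ there are $C^1$ functions $\chi$, equal to $1$ on $Q$, for which
\[
I(\chi):=|\operatorname{supp}\chi|+\int|\langle\nabla\chi,b\rangle|\,\mathrm dz
\]
is arbitrarily small.

In the first case, cut off at distance $\delta$ from $Q$. The support has volume $O(\delta^2)$ and the gradient is $O(1/\delta)$. In the second case, take $\chi=\chi_0(z)\chi_1(s/\delta)$, where $\chi_1$ is a fixed bump function with $\chi_1(0)=1$. Choose $\chi_0$ with values in $[0,1]$, equal to $1$ on $Q$, and supported where $|\nu|\le\eps$ within a fixed compact part of the chart. Since $\langle\nabla s,b\rangle=\nu$, we get $\limsup_{\delta\to0}I(\chi)\le C\eps$. This proves the claim.

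Suppose $T(z_0)\le T_0$ and $z(T(z_0);z_0)\in Q$. Then either $z_0\in\operatorname{supp}\chi$, or
\[
\int_0^{T(z_0)}|\langle\nabla\chi,b\rangle|(z(t;z_0))\,\mathrm dt\ge1 .
\]
By \eqref{eq:vol} and Markov's inequality, such $z_0$ have outer measure at most $(1+T_0e^{n\tau T_0})I(\chi)$. Thus $\ca N:=\{T<\infty\}$ is null. For $z_0\notin\ca N$ the solution is unique. The inclusion for $\partial f\subseteq D_f$ has a solution, which must be the same one. This proves (1).

\emph{Step 4: the iterates.} By uniqueness and Lemma \ref{lem:orbit}(1), all $\eps$-orbits from $z_0$ are uniformly close to $z(\cdot)$ on $[0,T]$ when $\eps$ is small. Lemma \ref{lem:stab} and \eqref{eq:cons} now give (2).

For (3), let $f\equiv r_0$ on $\ca M$. The compact definable set $\{f\le r_0\}$ has finitely many components. So $\ca M\times\{0\}$ has a bounded open neighborhood $U$ with $\psi>r_0$ on $\overline U\setminus(\ca M\times\{0\})$. Choose $r_0<r_1<r_2<\min_{\partial U}\psi$ such that $\psi(\ca A_{D_f})$ misses $(r_0,r_2]$.

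Since $y(t)\to0$, the solution enters the open set $U\cap\{\psi<r_1\}$. For small $\eps$, so does every $\eps$-orbit from $z_0$, and by Lemma \ref{lem:orbit}(2) it then stays in $U\cap\{\psi<r_2\}$. On the event of Lemma \ref{lem:stab}, the cluster points of $\{\bar z_k\}$ therefore lie in
\[
\ca A_{D_f}\cap\overline U\cap\{\psi\le r_2\}\subseteq\ca M\times\{0\}.
\]

Finally, suppose all Clarke critical points are local minimizers. A cluster point $x^*$ of $x(\cdot)$ is Clarke critical, by (1) and Lemma \ref{lem:orbit}(3). The Clarke critical points with value $f(x^*)$ form a closed and relatively open subset of $\{f\le f(x^*)\}$. Hence the component containing $x^*$ is minimizing. \qed

\section{Spurious Limits of Decentralized Subgradient-based Methods}\label{sec:neg}

All examples below are semialgebraic and coercive. They use one sample per agent and Clarke subgradients of the $f_i$, so they satisfy both sampling rules.

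We call admissible step-sizes \emph{regular} if $1/\eta_k$ is a concave sequence. Then $k\eta_k$ increases to some $c_\infty\in(0,\infty]$, and $\delta_k:=1/\eta_{k+1}-1/\eta_k$ decreases to $1/c_\infty$. Moreover,
\begin{equation}\label{eq:ratio}
1\le\eta_{k-j}/\eta_k\le\min\{j+1,\ k/(k-j)\}\qquad(0\le j<k),
\end{equation}
so for fixed $j$ this ratio tends to $1$ uniformly over all regular step-sizes. We also have $\eta_k\le c_\infty/(k+K)$ with $K=c_\infty/\eta_0\ge1$ whenever $c_\infty$ is finite. If $\tau c_\infty\le1/(4n)$, Theorem \ref{thm:main} therefore bounds the failure probability by $C\sqrt{\eta_0}$.

Let $\mathbf w$ be the row vector $(1,-1,0,\dots,0)\in\R^d$.

\subsection{Decentralized subgradient descent}

\begin{prop}\label{prop:dsgd}
For every mixing matrix with $d\ge2$, there is a splitting of $f(x)=\frac12(x+1)^2$ with the following property. For all regular step-sizes with $\eta_0$ small enough, all $x_0\ge1$, and every choice of subgradients, the iterates of \eqref{DSGD} converge to $0$.
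\end{prop}

\begin{proof}
Let $\mathbf a=\mathbf w(I-W)$ and $f_i(x)=\frac12(x+1)^2-A\mathbf a_ix-2d\,\mathbf w_ix_+$, with $A$ to be chosen. Let $\sigma_{i,k}\in[0,1]$ be the subgradient of $x_+$ used by agent $i$. Then
\[
\bar x_{k+1}=(1-\eta_k)\bar x_k+\eta_k(2\sigma_{1,k}-2\sigma_{2,k}-1),\qquad
X_{\perp,k+1}=X_{\perp,k}W+\eta_k(A\mathbf a+r_k),
\]
where $r_k$ has mean zero and $\|r_k\|\le\|X_{\perp,k}\|+2d$. By induction, $\|X_{\perp,k}\|\le C_A\eta_k\le1$ for small $\eta_0$. Since $\sum_{j\ge0}\mathbf aW^j=\mathbf w$, \eqref{eq:ratio} gives
\[
X_{\perp,k}/\eta_k=A(\mathbf w+o(1))+O(1)\qquad(k\to\infty),
\]
with both error terms independent of $A$. Fix $A$ and $k_0$ such that $x_{1,k}\ge\bar x_k+7\eta_k$ and $x_{2,k}\le\bar x_k-7\eta_k$ for $k\ge k_0$. For small $\eta_0$ we have $\bar x_{k_0}>0$.

If $k\geq k_0$ and $0<\bar x_k\le6\eta_k$, then $\sigma_{1,k}=1$ and $\sigma_{2,k}=0$, so $\bar x_{k+1}>0$. If $\bar x_k>6\eta_k$, then $\bar x_{k+1}\ge\frac12\bar x_k-3\eta_k>0$. Thus $\bar x_k$ stays positive. It never increases by more than $\eta_k$, and it decreases by at least $\eta_k$ whenever $\bar x_k>\sqrt d\,C_A\eta_k$. Hence $\bar x_k\to0$.
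\end{proof}

\subsection{Decentralized SGD with momentum}

The step-size condition of Theorem \ref{thm:main} is necessary, up to the value of its constant. The next result covers $\eta_k=c(k+K)^{-a}$ for every $a\in(0,1)$, and for $a=1$ when $\tau c\ge25$.

\begin{theo}\label{thm:slow}
For every $\tau>0$ and every mixing matrix with $d\ge2$, there are a problem on $\R^2$ and a nonempty open set of initial states with the following property. For all regular step-sizes with $\tau c_\infty\ge25$ and $\eta_0$ small enough, DSGD-M converges from each of these states to a point where $f$ is smooth and $\|\nabla f\|=1$.
\end{theo}

\begin{proof}
Write $x=(s,p)$. The coordinate $s$ will linger near a critical point until two agents have settled on opposite sides of $p=0$. Let $\mu=0.09\tau$, $\mu'=0.24\tau$, $\mathbf a=\mathbf w(I-W)^2$ and $U(s)=\frac\mu2s^2-2\mu s_+$. Define
\[
f_i(s,p)=U(s)+\tfrac{\mu'}2p^2-A\mathbf a_i(s+p)+d\min\{s_+,1\}\,h_i(p),
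\]
where $h_1=\min\{p,0\}$, $h_2=\max\{p,0\}$, and $h_i=0$ for $i>2$. At $s=0$ we select the gradient from the side $s<0$. Then $f=U(s)+\frac{\mu'}2p^2+\min\{s_+,1\}p$, and $\nabla f(2,0)=(0,1)$. With $y=(y^s,y^p)$, the initial states are
\[
-2<s_0<-1,\qquad -0.1\tau<y_0^s<0,\qquad |p_0|<1,\qquad |y_0^p|<1 .
\]
We analyze the run with the last term of $f_i$ deleted, and show that this term contributes nothing along it.

\emph{Step 1: disagreement.} With $\beta_j=1-\tau\eta_j$,
\[
X_{\perp,k+1}=-\tau\sum_{l<k}\ \sum_{j=l+1}^k\eta_l\eta_j\,\beta_{l+1}\cdots\beta_{j-1}\,G_l(X_{l+1})_\perp W^{k-1-l}.
\]
As long as $\|X_\perp\|\le1$, each row of $G_l(X_{l+1})_\perp$ is $-A\mathbf a+O(1)$. Also $\sum_{j\ge1}j\,\mathbf aW^{j-1}=\mathbf w$. As in Proposition \ref{prop:dsgd}, we can therefore fix $A$ and $k_0$ such that, for small $\eta_0$, we have $\|X_{\perp,k}\|\le C\eta_k^2$ for all $k$ and, in both coordinates,
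\begin{equation}\label{eq:sep}
x_{1,k}\ge\bar x_k+\eta_k^2,\qquad x_{2,k}\le\bar x_k-\eta_k^2\qquad(k\ge k_0).
\end{equation}

\emph{Step 2: linear dynamics.} Consider the recursion
\begin{equation}\label{eq:lin}
\xi_{k+1}=\xi_k-\eta_k\zeta_k,\qquad \zeta_{k+1}=\beta_k\zeta_k+\tau\eta_k\kappa\,\xi_{k+1}.
\end{equation}
Its matrix is $I+\eta_kH+O(\eta_k^2)$. The eigenvalues of $H$ are $-0.4\tau,-0.6\tau$ if $\kappa=\mu'$, and $-0.1\tau,-0.9\tau$ if $\kappa=\mu$. The pair $(\bar p_k,\bar y_k^p)$ follows the first case, so $|\bar p_k|\le Ce^{-0.3\tau t_k}$.

For $\kappa=\mu$, the ratio $\rho_k=\zeta_k/(\tau\xi_k)$ satisfies
\[
\xi_{k+1}=(1-\tau\eta_k\rho_k)\xi_k,\qquad \rho_{k+1}=\frac{\beta_k\rho_k}{1-\tau\eta_k\rho_k}+0.09\tau\eta_k .
\]
The last expression increases with $\rho_k$, and it preserves $[0,\rho^*]$ for each $\rho^*\in[0.1,0.9]$.

Let $m$ be the first index with $s_{i,m}>0$ for some $i$. Up to that index, $\bar s_k$ follows \eqref{eq:lin} with $\kappa=\mu$ and $\rho_0\in(0,0.1)$. Hence
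\begin{equation}\label{eq:clock}
e^{-0.11\tau t_k}\le-\bar s_k\le Ce^{-0.09\tau t_k}\qquad(k\le m).
\end{equation}
If $m=\infty$, then \eqref{eq:sep} and \eqref{eq:clock} give $\eta_k^2\le Ce^{-0.09\tau t_k}$ for $k\geq k_0$. This is impossible, because $\eta_{k+1}\ge\eta_ke^{-\delta_k\eta_k}$ and $\lim\delta_k\le0.04\tau$. So $m<\infty$.

\emph{Step 3: the deleted term is inactive.} At index $m$ we have $e^{-0.11\tau t_m}\le-\bar s_m\le C\eta_m^2$. Thus $t_m\to\infty$ as $\eta_0\to0$. For small $\eta_0$, we have $m\ge k_0$ and
\[
\delta_m(t_m-\eta_0)\le\sum_{j<m}\delta_j\eta_{j+1}\le\log(\eta_0/\eta_m)\le0.055\tau t_m .
\]
So $\delta_k\le0.06\tau$ for $k\ge m$, and for these $k$,
\[
\eta_k^2\ge\eta_m^2e^{-0.12\tau(t_k-t_m)}\ge C^{-1}e^{-0.12\tau t_k}>|\bar p_k| .
\]
By \eqref{eq:sep}, $p_{1,k}>0>p_{2,k}$ for all $k\ge m$, so the deleted term vanishes near each agent. For $k<m$ it contributes nothing because $s_{i,k}\le0$. The two runs therefore coincide.

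\emph{Step 4: the limit.} Let $m'$ be the first index with $\bar s_{m'}\ge1$. By induction, for $k\le m'$ we have $s_{i,k}\in[-3,2]$, both $U'(s_{i,k})$ and $\bar y_k^s$ lie in $[-3\mu,0]$, and $\bar s_k$ is nondecreasing.

Suppose $m'=\infty$. At index $m$ some agent has $U'\le-\mu$, so $\bar y_m^s\le-\tau\mu\eta_m/d$. Afterwards $\bar y_{k+1}^s\le\beta_k\bar y_k^s$. Since $\sum_{k\ge m}\tau\eta_k\beta_m\cdots\beta_{k-1}=1$,
\[
\lim\bar s_k\ge-C\eta_m^2+\mu\eta_m/d>0 .
\]
Then eventually $U'\le-\mu/2$ at all agents, which forces $\bar s_k\to\infty$, a contradiction.

So $m'<\infty$. From that index on, $\xi_k=\bar s_k-2$ follows \eqref{eq:lin} with $\kappa=\mu$, starting from $\xi_{m'}\in[-1,-0.9]$ and $\rho_{m'}\in[0,0.3]$. By Step 2 it increases to $0$. Hence $x_{i,k}\to(2,0)$.
\end{proof}

Even for harmonic step-sizes and a strongly convex $f$, high probability cannot be improved to probability one.

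\begin{prop}\label{prop:pos}
Let $d=2$ and $\tau=1$. There is a splitting of $f(s,p)=\frac12(s^2+p^2)+s$ with the following property. If the step-sizes are regular and $\lambda$, $\eta_0$ and $\eta_0/\eta_1-1$ are small enough, then DSGD-M converges to the noncritical point $0$ from a nonempty open set of initial states.
\end{prop}

\begin{proof}
Take narrow closed cones around the rays through $(1,1)$, $(1,0)$ and $(0,1)$. On them, define $h$ as $0$, $p^2/(2s)-s$ and $s-s^2/(2p)$, respectively. Extend $h$ to a Lipschitz semialgebraic function by McShane's formula. With $e=(\frac12,-\frac12)$, set $f_1=f-\langle e,x\rangle+h$ and $f_2=f+\langle e,x\rangle-h$.

The ratio $\eta_k/\eta_{k+1}=1+\delta_k\eta_k$ is nonincreasing. Hence, for bounded $\hat X_k=X_k/\eta_k^2$ and $\hat Y_k=Y_k/\eta_k$, and for query points inside the cones, the method is a uniformly small perturbation of
\[
\hat X^+=\hat XJ-\hat Y,\qquad \hat Y^+=\hat YJ+\hat G(\hat X^+).
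\]
Here $\hat G$ collects the gradients of $f_i-\frac12\|\cdot\|^2$, which are invariant under scaling inside the cones.

From $\hat x_0=(-\frac12,\frac12)$ and $\hat y_0=(-1,0)$, this map first queries $(\frac12,\frac12)$ at both agents. It then reaches the fixed point $\hat X=[(1,0),(0,1)]$, $\hat Y=[-e,e]$. There the two Hessians are $\operatorname{diag}(0,1)$ and $\operatorname{diag}(1,0)$. The linearization splits by coordinate, each part having characteristic polynomial $z(z^3-z^2+\frac12)$. The cubic has one real root, in $(-0.6,-0.5)$. Its roots have product $-\frac12$, so all lie in the open unit disc.

Thus the map is a contraction on a small ball around the fixed point, in a suitable norm. Small perturbations leave this ball invariant, and an open set of initial states enters it at the second step. From these states $X_k=O(\eta_k^2)\to0$.
\end{proof}

\subsection{Decentralized SGD with gradient tracking}

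Gradient tracking cancels the constant heterogeneity used above. It does not cancel the disagreement caused by oscillation across a kink.

\begin{prop}\label{prop:gt}
Let $d=2$ and $W=J+\frac1{10}(I-J)$. For small $\eps>0$, there is a splitting of $f(u,p)=|p|+10^{-3}\eps|u+1|$ with the following property. For all regular step-sizes with $\eta_0$ small enough, and all $u_0\ge1$ and $|p_0|\le1$, the iterates of \eqref{GT} converge to the noncritical point $(0,0)$.
\end{prop}

\begin{proof}
Let $\lambda=\frac1{10}$ and $\sigma=10^{-3}$. The function $h=p^2/\max\{|u|,|p|\}$, with $h(0,0)=0$, is Lipschitz. Set
\[
f_1=2|p|+\eps(\sigma|u+1|+h),\qquad f_2=\eps(\sigma|u+1|-h).
\]
At kinks we select limits of gradients, so agent 1 uses a derivative $g_k\in\{\pm1\}$ of $|p|$. Put
\[
P_k=\bar p_k/\eta_k,\qquad E_k=(p_{1,k}-p_{2,k})/(2\eta_k),\qquad U_k=\bar u_k/\eta_k .
\]
Below, $o(1)$ denotes terms that vanish as $\eps\to0$ and $k\to\infty$, uniformly in the step-sizes.

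The mean of $V_k$ is the mean subgradient, so $\bar p_{k+1}=\bar p_k-\eta_k(g_k+O(\eps))$ and $\bar u_{k+1}=\bar u_k+O(\eps\eta_k)$. Solving the recursion for the difference of the two agents and using \eqref{eq:ratio} gives $u_{1,k}-u_{2,k}=O(\eps\eta_k)$ and
\[
E_k=-\lambda(S_k-S_{k-1})+o(1),\qquad S_k:=\sum_{j=1}^kj\lambda^{j-1}g_{k-j}.
\]
As $2\lambda/(1-\lambda)^2<\frac14$, we have $|E_k|<\frac14$ for $k\ge k_0$, where $k_0$ is a large fixed index. Then $g_k$ is the sign of $P_k$ whenever $|P_k|\ge\frac14$, so
\[
|\bar p_{k+1}|\le\max\{|\bar p_k|-0.9\eta_k,\ 1.35\eta_k\}.
\]
For small $\eta_0$, there is therefore $k_1\ge k_0$ with $t_{k_1}\le2$ such that $|P_k|\le\frac32$ for all $k\ge k_1$. Also $\bar u_{k_1}\ge\frac12$, so $U_{k_1}\geq3$.

For $k\ge k_1$ we have $P_{k+1}=P_k-g_k+o(1)$. Hence no three consecutive $g_k$ are equal, which means that $g_kg_{k+1}+g_{k+1}g_{k+2}+g_kg_{k+2}=-1$. Take a window of $M$ consecutive indices from $k_1$ on, and let $R_j=\sum g_kg_{k-j}$ over this window. Then $2R_1+R_2=-M+O(1)$ and $R_2\ge-M$. Since $\sum_{j\ge3}j\lambda^{j-1}<0.04$,
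\[
-\sum g_kS_k\ge-R_1-0.2R_2-0.04M\ge0.16M-O(1).
\]
Summation by parts gives $\sum P_kE_k=-\lambda\sum g_kS_k+O(1)+M\,o(1)$. We can thus fix $M$, and then take $\eps$ small and $k_0$ large, so that $\sum P_kE_k\ge M/100$ over every such window.

If $k\geq k_1$ and $U_k\ge2$, both agents lie in the cone $|p|<u$, where $\partial h/\partial u=-p^2/u^2$. Therefore
\begin{equation}\label{eq:u}
\bar u_{k+1}=\bar u_k+\eps\eta_k\big(2P_kE_k/U_k^2-\sigma+O(\eps)\big).
\end{equation}
If $U_k\in[3,4]$, then $U$ changes by $o(1)$ during the next $M$ steps, and
\[
\bar u_{k+M}-\bar u_k\ge\eps\eta_kM\big(\tfrac1{800}-\sigma-o(1)\big)>0 ,
\]
so $U_{k+M}\ge3$. If $U_k>4$, then $U_{k+1}\ge3$. By induction, $U_k\ge2$ for all $k\ge k_1$. Finally, \eqref{eq:u} shows that $\bar u_k$ decreases by at least $\eps\sigma\eta_k/2$ whenever $U_k\ge50$. Hence $\bar u_k\to0$, and also $\bar p_k\to0$.
\end{proof}

\section{Conclusion}

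Without Clarke regularity, disagreement between agents can create attractors that $f$ does not have. Random initialization and gradient tracking do not remove them. With gossiped momentum, phase volume contracts only at the rate set by the damping. This makes the small-step limit independent of the splitting, and for small harmonic step-sizes it gives Clarke criticality with high probability on every coercive definable problem.

Three questions remain open. We have not determined what happens for $1/(4n)<\tau c_\infty<25$, and in particular whether the threshold depends on the dimension. Theorem \ref{thm:main} is proved only for quadratic $\phi$; in DSignSGD the disagreement can be of order $\eta_k$, which our argument does not handle. Finally, both convergence theorems need a generic initial momentum, so the choice $y_0=0$ is not covered.

\appendix

\section{Proofs of Lemmas \ref{lem:lusin} and \ref{lem:tang}}

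We use three facts from \cite{vdD}. Definable sets admit $C^2$ cell decompositions. The frontier of a nonempty definable set has smaller dimension than the set. In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded. By the last fact, a bounded definable function has uniformly bounded variation on lines parallel to the coordinate axes.

\begin{proof}[Proof of Lemma \ref{lem:lusin}]
Integrating the one-dimensional variations shows that $g\in BV(\R^n;\R^n)$. By the Lusin approximation theorem \cite[Theorem 5.34]{AFP}, such a map agrees with an $L$-Lipschitz map outside a set of measure at most $C_n|\mathrm Dg|(\R^n)/L$. Compose that map with the projection onto the ball of radius $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tang}]
The case $n=1$ is trivial. Decompose $\Sigma$ into $C^2$ cells, and put into $\Sigma'$ the cells of dimension at most $n-2$ and the frontiers of all cells. Near each remaining point, $\Sigma$ is a single cell. This cell is a graph $x_j=\sigma(\xi)$ over an open set of the other coordinates $\xi$. Let $s=x_j-\sigma(\xi)$. We treat the side $s>0$; the other side is identical.

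Consider the bounded definable function $\omega=(1+\|\partial g/\partial\xi\|)^{-1}$ on this side. Its cluster values at $(0,\xi)$ form an interval, because small half-balls are connected and miss $\Sigma$. The frontier of its graph has dimension at most $n-1$. So this interval is a single point, except for $\xi$ in a set of dimension at most $n-2$.

Suppose the definable set of those $\xi$ at which $0$ is a cluster value has interior. Then $\omega(s,\cdot)\to0$ uniformly on some compact box $Q$ as $s\downarrow0$, and $\int_Q\|\partial g/\partial\xi\|\,\mathrm d\xi\to\infty$. This contradicts the uniform bound on the variation of $g(s,\cdot)$ along coordinate lines. Hence the set has dimension at most $n-2$. Add the corresponding points to $\Sigma'$, for every cell and both sides, and take the closure. Near all other points of $\Sigma$, $\omega$ is bounded away from zero.
\end{proof}

\end{document}
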